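# Shared Gaussianization at Every Temperature: The Worst-Case InfoNCE Excess and Its Exact Second-Order Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** How large can the InfoNCE excess be when the shared Gaussianization (SG) loss $\mathcal J$ is small? Zhao et al. (2026) bound it by a sharp leading term $2\beta k_0\sqrt{\mathcal J}$ plus $\log(1+\bar c_{d,\beta}\mathcal J)$, where $\bar c_{d,\beta}$ is exponential in the inverse temperature $\beta$. We determine the correct second term. Near the optimum, we identify the exact coefficient of $\mathcal J$ and show that it is below $12\beta^2$ in every dimension. At $d=8$, $\beta=5$ it lies between $13$ and $66$, whereas $\bar c_{d,\beta}\approx4.9\times10^4$. Away from the optimum, we give the worst-case excess in closed form, up to factors that depend only on $d$. Finally, for $\beta,b\ge1$, the SG loss that is necessary and sufficient to certify an excess of $e^{-b}$ is $\exp(-\Theta(b+\min\{\beta,\sqrt{\beta(d+b)}\}))$, with absolute constants.

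## 1 Introduction

Contrastive learning with InfoNCE (van den Oord et al., 2018) favors embeddings that agree across views and spread uniformly over the sphere (Wang and Isola, 2020). Gaussian regularizers such as SIGReg (Balestriero and LeCun, 2025) pursue a similar goal by testing the law of the embeddings. Zhao et al. (2026) link the two through *shared Gaussianization*, which applies the Gaussian test to the randomly rescaled midpoint of two views. Their main result, Theorem 1, states that under equal marginals the population InfoNCE excess $\mathcal E$ satisfies

$$
\mathcal E\le 2\beta k_0\sqrt{\mathcal J}+\log(1+\bar c_{d,\beta}\mathcal J),\qquad k_0=2\cdot3^{3/4}.\tag{1}
$$

They prove that the first term is sharp. They list the second as a limitation, because $\bar c_{d,\beta}$ grows exponentially in $\beta$.

We ask how much of the second term is necessary. To answer this, we study the best possible right-hand side,

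$$
\Omega_{d,\beta}(\varepsilon)=\sup\{\mathcal E(P):\ P\text{ has equal marginals and }\mathcal J(P)\le\varepsilon\}.
$$

We obtain three results.

- **The exact second-order term** (Section 4.2). We compute the coefficient of $\varepsilon$ in the expansion of $\Omega_{d,\beta}$ at zero. It is at most quadratic in $\beta$. The corresponding inequality holds for every law with equal marginals, and all of its constants are independent of $d$ (Theorem 1).
- **The worst case at every temperature** (Section 4.3). For $\beta\ge1$ we prove matching upper and lower bounds on $\Omega_{d,\beta}(\varepsilon)$, uniformly in $\beta$ and $\varepsilon\le1/10$ (Theorem 2). They show in which range an exponential constant is unavoidable, and they give its exact exponent (Corollary 1).
- **The precision needed for a certificate** (Section 4.4). We find how small $\mathcal J$ must be to certify a given excess, jointly in the dimension, the temperature and the accuracy (Theorem 3). At fixed dimension and accuracy, (1) requires $\log(1/\mathcal J)$ of order $\beta$. The true order is $\sqrt\beta$.

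## 2 Related Work

**Comparisons with InfoNCE.** The closest work is Zhao et al. (2026), and we know of no later improvement of (1). We use their decomposition of the excess, their formula for the spectrum of the SG kernel and their quadratic approximation of the uniformity term. Our second-order extremizers modify their extremal family. Appendix A.1 states the results that we take from them.

**Kernel regularizers and clustering.** Sliced characteristic-function tests are maximum mean discrepancies (MMDs), both in Euclidean space (Zimmermann et al., 2025) and on the sphere (Nicollier et al., 2026). The latter work observes that such tests tolerate clustered embeddings. Senge (2026, §10.37.2) reports bounds for SIGReg and the uniformity loss on laws with finitely many atoms. One of our lower bounds uses the same elementary estimate in terms of the number of atoms.

**Positivity and moment matching.** A nonnegative positive-definite function is controlled by its values near the origin. This principle goes back to Wiener; see Shapiro (1975) and Gorbachev and Tikhonov (2016). We derive a version for spherical harmonics from the inequality of Li and Yau (1986). Our lower bounds use moment matching, a standard tool for Gaussian mixtures (see Ma et al., 2024). They also use positive cubature (Tchakaloff, 1957) and a classical estimate for monic polynomials (Szegő, 1975).

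## 3 Shared Gaussianization

Fix $d\ge2$, put $m=d-1$, and write $\sigma$ for the uniform law on $\mathbb S^{d-1}$. Throughout, $P$ is the law of a pair of unit vectors $(U,V)$ with a common marginal $q$. It is *aligned* if $U=V$ almost surely. The letters $c,K$ denote positive absolute constants, and $c_d,K_d$ denote positive constants that depend only on $d$. Their values may change between occurrences. The symbols $\asymp$ and $\asymp_d$ denote two-sided bounds with such constants.

**The shared loss.** Every pair can be written as

$$
U=rn+\sqrt Q\,h,\qquad V=rn-\sqrt Q\,h,\qquad Q=\tfrac14\|U-V\|^2,\quad r=\sqrt{1-Q},
$$

with $n,h$ orthonormal. We choose them measurably when $Q\in\{0,1\}$. The misalignment is $\Delta=\mathbb EQ$. Let $Z=Rrn$ with an independent $R\sim\chi_d$, and let $\varphi_Z$ be its characteristic function. The SG loss is

$$
\mathcal J(P)=\mathbb E_{a\sim\sigma,\,t\sim\mathcal N(0,1)}\big|\varphi_Z(ta)-e^{-t^2/2}\big|^2 .
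$$

Zhao et al. (Lemma 1) show that $\mathcal J\ge j(\Delta)$ for the increasing function

$$
j(\Delta)=\mathbb E_t\,e^{-t^2}\big(e^{t^2\Delta/2}-1\big)^2=k_0^{-2}\big(\Delta^2+\tfrac56\Delta^3+\cdots\big).
$$

Equality holds when $Q$ is constant and $n\sim\sigma$. The series has nonnegative coefficients and $j(1)\approx0.163$. Hence $\sqrt\varepsilon\le j^{-1}(\varepsilon)\le k_0\sqrt\varepsilon$ for $\varepsilon\le j(1)$.

**Population InfoNCE.** Let $\kappa=\int e^{\beta u^\top w}\,d\sigma(w)\ge1$. The excess of population InfoNCE over its minimum is

$$
\mathcal E(P)=2\beta\Delta+\mathcal U(q),\qquad \mathcal U(q)=\mathbb E_{U\sim q}\log\mathbb E_{W\sim q}e^{\beta U^\top W}-\log\kappa .
$$

**Spectra.** The spherical harmonics of degree $\ell$ form a space of dimension $N_\ell$, with Laplace eigenvalue $-\Lambda_\ell$, where $\Lambda_\ell=\ell(\ell+m-1)$. We write $f_\ell$ for the projection of $f\in L^2(\sigma)$ onto this space, and $\hat q_\ell$ for the vector of $q$-integrals of an orthonormal basis. The kernel $e^{\beta u^\top v}/\kappa$ has eigenvalues and squared MMD

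$$
\rho_\ell=\frac{I_{d/2-1+\ell}(\beta)}{I_{d/2-1}(\beta)},\qquad \mathcal D(q)^2=\sum_{\ell\ge1}\rho_\ell\|\hat q_\ell\|^2 ,
$$

where $I_\mu$ is the modified Bessel function. On aligned laws, $\mathcal J=\sum_{\ell\ge1}\lambda_\ell\|\hat q_\ell\|^2$, with the eigenvalues $\lambda_\ell$ given in (F4) below. The constant in (1) is $\bar c_{d,\beta}=(1+\frac32k_0)^2\sup_{\ell\ge1}\rho_\ell/\lambda_\ell$.

## 4 Optimal Population Guarantees

The proof of (1) loses in two places. It charges all misalignment at the worst ratio $\rho_\ell/\lambda_\ell$. It also lets the high harmonics of $q$ be as large as $\mathcal J$ permits, although $q$ is a positive measure. We remove the first loss in Sections 4.1 and 4.2, and the second in Sections 4.3 and 4.4. Appendix A contains the complete proofs.

### 4.1 From the Centroid to the Marginal

Split the loss into a radial part and an angular part:

$$
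\mathcal J=\mathcal J_0+\mathcal J_1,\qquad \mathcal J_0=\mathbb E_t\big|\mathbb E_a\varphi_Z(ta)-e^{-t^2/2}\big|^2,\qquad \mathcal J_1=\mathbb E_t\operatorname{Var}_a\varphi_Z(ta).
$$

**Lemma 1 (Stable alignment control).** *Let $\varepsilon>0$ and $\delta=k_0\sqrt\varepsilon$. If $\mathcal J\le\varepsilon$, then*

$$
\Delta+\tfrac5{12}\,\mathbb EQ^2+\frac{k_0^2\mathcal J_1}{2\delta}\le\delta .
$$

A law that nearly attains the leading term of (1) therefore has a small value of

$$
\xi=\sqrt{\mathcal J_1}+\mathbb EQ^2 .
$$

In the next bound, the exponential constant multiplies only terms that contain $\xi$.

**Proposition 1 (Dimension-free transfer).** *For all $d\ge2$, $\beta>0$ and $P$,*

$$
\mathcal D(q)^2\le 4e^{-2}\beta^2\Delta^2+K\beta e^{K\beta}\,(\Delta\xi+\xi^2).
$$

*Proof sketch.* The test uses many scales $t$, so it controls both the law of $n$ and the same law weighted by $Q$. Up to errors of order $\xi$, the midpoints are uniform and the misalignment is evenly spread. The marginal then differs from $\sigma$ only through the displacements $\pm\sqrt Q\,h$. These act on a test function through its traceless Hessian, which Bochner's formula bounds in $L^2(\sigma)$.

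### 4.2 The Exact Second-Order Term

Let $w_\ell=\rho_\ell(1-\rho_\ell/2)$. Let $\mathcal F$ be the set of mean-zero functions with $\sum_{\ell\ge1}\|f_\ell\|^2/w_\ell\le1$. With $\nabla^2$ the Riemannian Hessian on the sphere, define

$$
\gamma_{d,\beta}=\frac14\sup_{f\in\mathcal F}\Big(\int\lambda_{\max}(\nabla^2f)\,d\sigma\Big)^2 .
$$

**Theorem 1 (Second-order comparison with population InfoNCE).** *Let $d\ge2$ and $\beta>0$.*

*(i) Every $P$ with equal marginals satisfies*

$$
\mathcal E\le2\beta k_0\sqrt{\mathcal J}+k_0^2\Big(\frac{4\beta^2}{e^2}-\frac{5\beta}6\Big)\mathcal J+K\beta e^{K\beta}\mathcal J^{3/2}.\tag{2}
$$

*In particular, $\mathcal E\le2\beta k_0\sqrt{\mathcal J}+12\beta^2\mathcal J$ whenever $\mathcal J\le e^{-K(1+\beta)}$.*

*(ii) As $\varepsilon\downarrow0$,*

$$
\Omega_{d,\beta}(\varepsilon)=2\beta k_0\sqrt\varepsilon+k_0^2\Big(\gamma_{d,\beta}-\frac{5\beta}6\Big)\varepsilon+o(\varepsilon).\tag{3}
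$$

*(iii) The constant $\gamma_{d,\beta}$ tends to $\beta^2/2$ as $d\to\infty$, and*

$$
\frac{(d-2)^2(d+2)}{2(d-1)}\,w_2\ \le\ \gamma_{d,\beta}\ \le\ \frac14\Big(1-\frac1m\Big)^2\max_{\ell\ge1}\Lambda_\ell(\Lambda_\ell-m)w_\ell\ \le\ \frac{4\beta^2}{e^2}.\tag{4}
$$

The constant $4/e^2\approx0.541$ in (2) is thus within 9% of the best dimension-free value. At $d=8$, $\beta=5$, the setting of the experiments of Zhao et al., we have $\rho_2\approx0.2089$ and $\rho_3\approx0.0767$, and the maximum in (4) occurs at $\ell=3$. This gives $4.8\le\gamma_{8,5}\le7.32$, so the coefficient of $\varepsilon$ in (3) lies between $13$ and $66$.

The coefficient can also be negative. For $\beta<5e^2/24\approx1.54$, the leading term alone bounds the excess for all small $\mathcal J$, uniformly in $d$. For $\beta>5/3$ this fails in all large dimensions.

**Sharpness.** Take $n\sim\sigma$ and $Q$ constant. Then $\mathcal J=j(\Delta)$ however $h$ is chosen. Zhao et al. draw $h$ uniformly, which gives $q=\sigma$. We take $h$ to be a top eigenvector of $\nabla^2f(n)$, with a random sign. This leaves the SG loss unchanged, and for a nearly optimal $f\in\mathcal F$ it adds about $\gamma_{d,\beta}\Delta^2$ to the excess.

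### 4.3 The Worst Case at Every Temperature

Because $q$ is positive, its low harmonics control all the others.

**Proposition 2 (Spectral cutoff).** *For every probability measure $q$ and every integer $k\ge1$,*

$$
\mathcal D(q)^2\le T_k+\sum_{1\le\ell<k}(\rho_\ell+T_k)\|\hat q_\ell\|^2,\qquad T_k=2\sum_{\ell\ge k}(\rho_\ell-\rho_{\ell+1})\Big(\frac{3\ell}k\Big)^m .
$$

Letting $k\to\infty$ recovers the kernel comparison behind (1). We instead stop at the highest degree that the loss resolves. Lemma 2 shows that $\lambda_\ell\asymp_de^{-\zeta\ell}$ with $\zeta=\log(2+\sqrt3)$, so this degree is about

$$
L=\zeta^{-1}\log(1/\varepsilon).
$$

Let $\Phi(x)=\int_0^x\operatorname{asinh}=x\operatorname{asinh}x-\sqrt{1+x^2}+1$, and define

$$
\Psi_\beta(\varepsilon)=\begin{cases}
e^{\beta}\varepsilon, & L\ge\sqrt3\,\beta,\\[2pt]
e^{-\beta\Phi(L/\beta)}, & \sqrt\beta\le L<\sqrt3\,\beta,\\[2pt]
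1+\log(\sqrt\beta/L), & L<\sqrt\beta .
\end{cases}
$$

**Theorem 2 (Worst-case excess).** *Let $d\ge2$, $\beta\ge1$ and $0<\varepsilon\le1/10$. Every law with $\mathcal J\le\varepsilon$ has $\mathcal U\le K_d\Psi_\beta(\varepsilon)$. Some aligned law with $\mathcal J\le\varepsilon$ has $\mathcal U\ge c_d\Psi_\beta(\varepsilon)$. Consequently*

$$
\max\{2\beta j^{-1}(\varepsilon),\,c_d\Psi_\beta(\varepsilon)\}\ \le\ \Omega_{d,\beta}(\varepsilon)\ \le\ 2\beta j^{-1}(\varepsilon)+K_d\Psi_\beta(\varepsilon),\tag{5}
$$

*and $\Omega_{d,\beta}(\varepsilon)\asymp_d\beta\sqrt\varepsilon+\Psi_\beta(\varepsilon)$. When $L<\sqrt\beta$, the supremum of $\mathcal U$ over laws with $\mathcal J\le\varepsilon$ is $(d-1)\log(\sqrt\beta/L)+O_d(1)$.*

For $\beta\le1$, (2) already gives $\Omega_{d,\beta}(\varepsilon)\asymp\beta\sqrt\varepsilon$, so all temperatures are covered. The gain over (1) can be exponential. At $\varepsilon=e^{-\beta}$ with $d$ fixed, the right-hand side of (1) stays bounded away from zero as $\beta\to\infty$. The true worst case has order $e^{-\beta\Phi(1/\zeta)}$, where $\Phi(1/\zeta)\approx0.276$.

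**Corollary 1 (Optimal constants).** *Let $\beta\ge1$ and $0<\theta\le1$. Up to factors depending only on $d$ and $\theta$, the least $A$ such that $\mathcal U\le A\mathcal J^\theta$ for all $P$ is $e^{\beta(\cosh(\theta\zeta)-1)}$. Moreover,*

$$
\bar c_{d,\beta}\asymp_de^\beta,\qquad \sup_{P:\,\mathcal J>0}\frac{\mathcal E}{\sqrt{\mathcal J}}\asymp_de^{(\sqrt{3/2}-1)\beta}.
$$

The bounds of Zhao et al. place the exponent of $\bar c_{d,\beta}$ between $\beta/4$ and $3\beta$. The second relation shows that the factor $e^{K\beta}$ in (2) cannot be made subexponential.

### 4.4 How Small the SG Loss Must Be

The constants in Theorem 2 depend on the dimension. On a logarithmic scale, this dependence can also be determined.

**Theorem 3 (Required precision).** *For $d\ge2$, $\beta\ge1$ and $b\ge1$, let $\varepsilon^\star=\sup\{\varepsilon:\Omega_{d,\beta}(\varepsilon)\le e^{-b}\}$. Then, with absolute constants,*

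$$
\log\frac1{\varepsilon^\star}\asymp b+\min\Big\{\beta,\sqrt{\beta(d+b)}\Big\}.
$$

At fixed accuracy, an SG loss exponentially small in $\beta$ is therefore needed precisely when $d$ is at least of order $\beta$.

## 5 Discussion

Two kinds of laws determine the worst case. Near the optimum, the worst laws have uniform midpoints and anisotropic disagreement between views. They add at most $O(\beta^2\mathcal J)$ to the leading term. Farther out and at low temperature, aligned laws can be worse. Their non-uniformity sits at degrees near $L$, which InfoNCE detects and SG barely sees. The unavoidable exponential constants come from this second kind.

**Limitations and next steps.** As with (1), the results concern population losses under equal marginals. We have not optimized $K$ or $K_d$. The range $13$ to $66$ describes the coefficient as $\mathcal J\to0$. We do not claim a numerically better certificate at the values $\mathcal J\approx10^{-4}$ to $10^{-3}$ reached by the trained encoders of Zhao et al. We also leave open whether $4/e^2$ in (2) can be replaced by $1/2$.

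# Appendix

## A Proofs

### A.1 Preliminaries

Facts (F1)–(F4) come from Zhao et al. (2026), and the numbers in parentheses refer to that paper. Put $M=e^\beta/\kappa$.

- **(F1)** (Lemmas 3 and 4.) $0\le\mathcal U\le\log(1+\mathcal D^2)$. Directly from the definition, $\mathcal U\le\log M\le\beta$.
- **(F2)** (Lemma 1, Theorem 4, Proposition 7.) Every $P$ satisfies $\sum_{\ell\ge1}\lambda_\ell\|\hat q_\ell\|^2\le(1+\frac32k_0)^2\mathcal J\le62\mathcal J$. Also $\rho_\ell\le\sqrt6\,e^{4\beta}\lambda_\ell$ for $\ell\ge1$.
- **(F3)** (Theorem 2(i).) If $\|dq/d\sigma-1\|_\infty\le1/6$, then $\mathcal U\ge\mathcal D^2/4$.
- **(F4)** (Lemma 5 and the proof of Theorem 3.) A harmonic $Y$ of degree $\ell$ satisfies $\mathbb E_{a,R}[e^{itRa^\top u}Y(a)]=i^\ell h_\ell(t)Y(u)$, and $\lambda_\ell=\mathbb E_th_\ell(t)^2$. Here $h_0(t)=e^{-t^2/2}$, and for $\ell\ge1$,
$$
h_\ell(t)=\alpha_\ell t^\ell\,\mathbb Ee^{-St^2/2},\qquad \alpha_\ell=\frac{\Gamma((d+\ell)/2)}{2^{\ell/2}\Gamma(d/2+\ell)},\qquad S\sim\mathrm{Beta}\big(\tfrac{d+\ell}2,\tfrac\ell2\big).
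$$
By Parseval's identity, $\sum_\ell N_\ell\lambda_\ell\le1$.
- **(F5)** For $v>0$, $\mathbb E_t\,t^{2k}e^{-(v-1)t^2/2}=(2k-1)!!\,v^{-k-1/2}$.
- **(F6)** (Amos, 1974.) For $\mu\ge0$,
$$
e^{-\operatorname{asinh}((\mu+1)/\beta)}\le I_{\mu+1}(\beta)/I_\mu(\beta)\le e^{-\operatorname{asinh}((\mu+1/2)/\beta)}.
$$
By the power series of $I_\mu$, the ratio is also at most $\beta/(2\mu+2)$. In particular, $\rho_\ell$ decreases to zero.
- **(F7)** (Li and Yau, 1986.) The heat kernel $p_\vartheta$ of a closed $m$-manifold with nonnegative Ricci curvature satisfies $\partial_\vartheta p_\vartheta\ge-\frac m{2\vartheta}p_\vartheta$.
- **(F8)** Let $\nabla_0^2f$ be the traceless part of $\nabla^2f$. Bochner's identity $\int\|\nabla^2f\|^2=\int(\operatorname{tr}\nabla^2f)^2-(m-1)\int\|\nabla f\|^2$ gives
$$
\int\|\nabla_0^2f\|^2d\sigma=\Big(1-\frac1m\Big)\sum_{\ell\ge1}\Lambda_\ell(\Lambda_\ell-m)\|f_\ell\|^2 .
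$$
For a unit tangent vector $h$, Cauchy–Schwarz gives $\nabla_0^2f[h,h]\le\sqrt{1-1/m}\,\|\nabla_0^2f\|$.

All tensor norms are Hilbert–Schmidt norms. Let $y_\ell(u)$ be the vector of orthonormal harmonics of degree $\ell$ at $u$, divided by $\sqrt{N_\ell}$. The addition theorem gives $\|y_\ell(u)\|=1$, and hence $\|\hat q_\ell\|^2\le N_\ell$. The function $\Phi$ is convex and increasing on $[0,\infty)$, and $\frac13\min\{x,x^2\}\le\Phi(x)\le x^2/2$.

### A.2 Spectral estimates

**Lemma 2 (Eigenvalues).** *For all $d\ge2$, $\beta>0$ and $\ell\ge1$:*

*(i) $e^{-\beta\Phi(\ell/\beta)-d\ell/(2\beta)}\le\rho_\ell\le e^{-\beta\Phi(\ell/\beta)}$.*

*(ii) $(1-1/m)^2\Lambda_\ell(\Lambda_\ell-m)\rho_\ell\le16e^{-2}\beta^2$.*

*(iii) $c_de^{-\zeta\ell}\le\lambda_\ell\le Ke^{-\zeta\ell}$.*

*(iv) $N_\ell\alpha_\ell^2(2\ell-1)!!\ge(4e)^{-\ell}$ and $N_\ell\lambda_\ell\ge60^{-\ell}$.*

*Proof.* (i) By (F6),

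$$
\sum_{k=0}^{\ell-1}\operatorname{asinh}\frac{k+m/2}\beta\le-\log\rho_\ell\le\sum_{k=0}^{\ell-1}\operatorname{asinh}\frac{k+d/2}\beta.\tag{6}
$$

By concavity and $m\ge1$, the $k$th term on the left is at least $\int_k^{k+1}\operatorname{asinh}(x/\beta)\,dx$. The $k$th term on the right is at most this integral plus $d/(2\beta)$, because $\operatorname{asinh}$ is increasing and $1$-Lipschitz.

(ii) The left side vanishes if $m=1$ or $\ell=1$. For $\ell=2$ it is at most $2d(d+1)\rho_2\le2\beta^2$, since $\rho_2\le\beta^2/(d(d+2))$.

Now let $\ell\ge3$ and $m\ge2$. Put

$$
p=\frac{\Lambda_\ell}{2\ell+m-2}\ge2,\qquad \sinh u=\frac{2\ell+m-2}{2\beta},\qquad y=\frac2p\le1 .
$$

By concavity, $\operatorname{asinh}x\ge xu/\sinh u$ on $[0,\sinh u]$. The left side of (6) is therefore at least $pu$. Since $\Lambda_\ell=2\beta p\sinh u$, the substitution $z=e^{-2u}$ gives

$$
\frac{\Lambda_\ell^2\rho_\ell}{\beta^2}\le p^2\max_{0\le z\le1}(1-z)^2z^{p/2-1}=\frac{16}{(1+y)^2}\Big(\frac{1-y}{1+y}\Big)^{1/y-1}=\frac{16}{e^2}\exp\sum_{k\ge1}\frac{y^{2k}}{k(2k+1)},
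$$

with $0^0=1$. The last sum is at most $(2-2\log2)y^2\le y/2+y^2/8\le-\log(1-y/2)$.

It remains to bound the prefactor by $1-y/2$. We have $(1-\frac1m)^2\le\frac{m-1}{m+1}\le\frac{\ell+m-2}{\ell+m}$ and $\Lambda_\ell-m=(\ell-1)(\ell+m)$. Hence

$$
\Big(1-\frac1m\Big)^2\frac{\Lambda_\ell-m}{\Lambda_\ell}\le\frac{(\ell-1)(\ell+m-2)}{\Lambda_\ell}=1-\frac y2 .
$$

(iii) Let $S'$ be an independent copy of $S$. By (F4) and (F5),

$$
\lambda_\ell=\alpha_\ell^2(2\ell-1)!!\;\mathbb E(1+S+S')^{-\ell-1/2}
=\frac{\Gamma(\ell+\frac12)}{\sqrt\pi\,\Gamma(\ell/2)^2}\iint_{[0,1]^2}\frac{(ss')^{d/2}}{(1+s+s')^{5/2}}F^{\ell-2}\,ds\,ds',\tag{7}
$$

where $F=\sqrt{s(1-s)s'(1-s')}/(1+s+s')$. The Hessian of $\log F$ is at most $-2I$, so $F$ has a unique, nondegenerate maximum. By symmetry it lies on the diagonal. There we find $s=s'=(\sqrt3-1)/2$ and $F=(2-\sqrt3)/2$.

By Laplace's method, the integral is $\asymp_d\ell^{-1}((2-\sqrt3)/2)^\ell$. By Stirling's formula, the prefactor is $\asymp\ell2^\ell$. Thus $\lambda_\ell\asymp_de^{-\zeta\ell}$. The integral decreases in $d$, so the upper constant for $d=2$ works for all $d$.

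(iv) Since $(\log\Gamma)'(x)\le\log x$, we have $\alpha_\ell^2\ge(d+2\ell)^{-\ell}$. Also

$$
N_\ell(2\ell-1)!!\ge\binom{\ell+d-2}{\ell}\ell!\ge\Big(\frac{\ell+d-2}e\Big)^\ell,\qquad d+2\ell\le4(\ell+d-2).
$$

This proves the first bound. The second follows from (7), from $1+S+S'\le3$, and from $12\sqrt3\,e<60$. ∎

### A.3 Proof of Lemma 1 (stable alignment control)

Since $Ra$ is a standard Gaussian vector, $\mathbb E_a\varphi_Z(ta)=e^{-t^2/2}\,\mathbb Ee^{t^2Q/2}$. Hence

$$
\mathbb E_a\varphi_Z(ta)-e^{-t^2/2}\ge e^{-t^2/2}\big(\tfrac12t^2\Delta+\tfrac18t^4\,\mathbb EQ^2\big).
$$

Multiply by $t^2e^{-t^2/2}$, average over $t$, and apply Cauchy–Schwarz on the left. By (F5), $\mathbb Et^4e^{-t^2}=3^{-3/2}$ and $\mathbb Et^6e^{-t^2}=\frac53\,3^{-3/2}$. Therefore

$$
\Delta+\tfrac5{12}\mathbb EQ^2\le k_0\sqrt{\mathcal J_0}\le\sqrt{\delta^2-k_0^2\mathcal J_1}\le\delta-\frac{k_0^2\mathcal J_1}{2\delta}.\qquad∎
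$$

### A.4 Proof of Proposition 1 (dimension-free transfer)

**Lemma 3 (Separating direction from radius).** *There is an absolute constant $K_0\ge1$ such that, for all $\ell\ge1$,*

$$
\|\mathbb E\,y_\ell(n)\|+\|\mathbb E\,Qy_\ell(n)\|\le K_0^\ell\,\xi .
$$

*Proof.* By (F4) and Parseval's identity in $a$,

$$
\mathcal J_1=\sum_{\ell\ge1}N_\ell\,\mathbb E_t\big\|\mathbb E[h_\ell(tr)y_\ell(n)]\big\|^2 .
$$

For $v\in\{1,15\}$, let $F_v(r)=r^\ell\,\mathbb E_S(v+Sr^2)^{-\ell-1/2}$. By (F5),

$$
\mathbb E_t\big[t^\ell e^{-(v-1)t^2/2}h_\ell(tr)\big]=\alpha_\ell(2\ell-1)!!\,F_v(r).
$$

The multiplier $t^\ell e^{-(v-1)t^2/2}$ has second moment at most $(2\ell-1)!!$. Cauchy–Schwarz and Lemma 2(iv) give

$$
\|\mathbb E\,F_v(r)y_\ell(n)\|\le(4e)^{\ell/2}\sqrt{\mathcal J_1}.
$$

On $[0,1]$ we have $|F_v'|+|F_v''|\le K\ell^2$, and $F_v(1)\ge16^{-\ell-1/2}$. Also $0\le1-r\le Q$ and $|1-r-Q/2|\le Q^2$. Taylor expansion at $r=1$ now yields

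$$
\big\|\mathbb E\,y_\ell(n)-\tfrac12\mu_v\,\mathbb E\,Qy_\ell(n)\big\|\le K^\ell\xi,\qquad \mu_v=\frac{F_v'(1)}{F_v(1)}=\ell-(2\ell+1)\Big\langle\frac S{v+S}\Big\rangle_v .\tag{8}
$$

Here $\langle\cdot\rangle_v$ is expectation under the law of $S$ reweighted by $(v+S)^{-\ell-1/2}$.

We show that the two slopes differ. Clearly $\langle S/(15+S)\rangle_{15}\le1/16$. Integrating the derivative of $s^{(d+\ell)/2}(1-s)^{\ell/2}(1+s)^{-\ell-1/2}$ over $[0,1]$ gives

$$
\frac{d+\ell}2=\Big(\frac d2+\ell\Big)\langle S\rangle_1+\Big(\ell+\frac12\Big)\Big\langle\frac{S(1-S)}{1+S}\Big\rangle_1\le\frac{d+4\ell+1}2\,\langle S\rangle_1 .
$$

So $\langle S\rangle_1\ge1/4$ and $\langle S/(1+S)\rangle_1\ge1/8$. It follows that $\mu_{15}-\mu_1\ge3/16$, while $|\mu_v|\le\ell$. Subtracting the two instances of (8) bounds $\mathbb E\,Qy_\ell(n)$. Either instance then bounds $\mathbb E\,y_\ell(n)$. ∎

We now prove the proposition. Write $\Theta$ for any quantity of the form $K\beta e^{K\beta}$.

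**Step 1: a dimension-free norm.** Consider a scalar- or tensor-valued power series $g(x)=\sum_kG_k[x^{\otimes k}]$ on $\mathbb R^d$, with $G_k$ symmetric in its $k$ arguments. For $A\ge1$ let

$$
|g|_A=\sum_kA^k\|G_k\|.
$$

This norm dominates $\sup_{\|x\|\le1}\|g(x)\|$. Symmetrization does not increase a Hilbert–Schmidt norm, so Cauchy–Schwarz gives the following rules.

- A product or inner product of two series has norm at most the product of their norms.
- Contracting a free index with $x$ multiplies the norm by at most $A$.
- Taking a matrix trace multiplies the norm by at most $\sqrt d$.
- The Euclidean derivative satisfies $|Dg|_A\le|g|_{2A}$.

Let $Y$ be a unit-norm harmonic of degree $\ell$. Then $\|\int x^{\otimes k}Y\,d\sigma\|^2$ is the degree-$\ell$ eigenvalue of the kernel $(u^\top v)^k$. It vanishes for $k<\ell$. It is at most $1/N_\ell$, because the kernel is positive definite with trace one. Hence a scalar series satisfies $\sqrt{N_\ell}\,\|g_\ell\|\le A^{-\ell}|g|_A$.

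Fix $A=2K_0$. Expanding $g$ in harmonics and applying Lemma 3, we get

$$
\Big|\mathbb Eg(n)-\int g\,d\sigma\Big|+\Big|\mathbb E\,Qg(n)-\Delta\int g\,d\sigma\Big|\le|g|_A\,\xi.\tag{9}
$$

**Step 2: test functions.** Let $\mathcal B$ be the set of mean-zero $f$ with $\sum_\ell\|f_\ell\|^2/\rho_\ell\le1$. Then $\mathcal D(q)=\sup_{f\in\mathcal B}\int f\,dq$ and $\mathcal F\subset\mathcal B$.

Each $f\in\mathcal B$ lies in the unit ball of the reproducing kernel Hilbert space of

$$
e^{\beta u^\top v}/\kappa=\sum_k\frac{\beta^k}{\kappa\,k!}\langle u^{\otimes k},v^{\otimes k}\rangle .
$$

It is therefore the restriction of a series $\sum_kG_k[x^{\otimes k}]$ with $\sum_kk!\beta^{-k}\|G_k\|^2\le1/\kappa\le1$. By Cauchy–Schwarz, for every $A'\ge1$,

$$
|f-G_0|_{A'}^2\le e^{\beta A'^2}-1.\tag{10}
$$

In particular, the derivatives of $f$ of orders one to four are bounded by $\sqrt\Theta$ on the unit ball.

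Write $Q=\sin^2\phi$ with $\phi\in[0,\pi/2]$. Then $U,V=n\cos\phi\pm h\sin\phi$ and $\phi^2=Q+O(Q^2)$. Taylor expansion along this great circle gives

$$
\Big|\int f\,dq-\mathbb Ef(n)-\tfrac12\mathbb E\big[Q\,\nabla^2f(n)[h,h]\big]\Big|\le\sqrt\Theta\;\mathbb EQ^2.\tag{11}
$$

**Step 3: the Hessian term.** Let $B=D^2f$ and $\Pi=I-xx^\top$. On the sphere, $\nabla^2f=\Pi B\Pi-(x^\top Df)\Pi$. Hence

$$
g:=\tfrac1m\operatorname{tr}\nabla^2f=\tfrac1m(\operatorname{tr}B-x^\top Bx)-x^\top Df,
$$

$$
H:=\|\nabla_0^2f\|^2=\|B\|^2-2\|Bx\|^2+(x^\top Bx)^2-\tfrac1m(\operatorname{tr}B-x^\top Bx)^2 .
$$

We use the right-hand sides to extend $g$ and $H$ to $\mathbb R^d$. The rules of Step 1, together with (10) and $d/m\le2$, give $|g|_A\le\sqrt\Theta$ and $|H|_A\le\Theta$.

Both $f$ and $g$ have $\sigma$-mean zero. Applying (9) to $f-G_0$ and to $g$ gives

$$
|\mathbb Ef(n)|+|\mathbb E\,Qg(n)|\le\sqrt\Theta\,\xi .
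$$

By (F8) and Lemma 2(ii), $\frac14(1-\frac1m)\int H\,d\sigma\le4e^{-2}\beta^2$. Cauchy–Schwarz and (9) then give

$$
\tfrac12\mathbb E\big[Q\,\nabla_0^2f(n)[h,h]\big]\le\tfrac12\sqrt{(1-\tfrac1m)\,\Delta\,\mathbb E\,QH(n)}\le\sqrt{4e^{-2}\beta^2\Delta^2+\Theta\Delta\xi}.
$$

Insert these bounds in (11) and take the supremum over $f\in\mathcal B$:

$$
\mathcal D(q)\le\sqrt{4e^{-2}\beta^2\Delta^2+\Theta\Delta\xi}+\sqrt\Theta\,\xi .
$$

Squaring proves the proposition, since $\beta^2\le\Theta$ and $2\xi\sqrt{\Delta\xi}\le\Delta\xi+\xi^2$. ∎

### A.5 Proof of Theorem 1 (second-order comparison)

**Part (i).** The case $\mathcal J=0$ follows from (1). Let $\mathcal J\le\varepsilon$ with $\varepsilon>0$, and put $\delta=k_0\sqrt\varepsilon$ and $s=\delta-\Delta-\frac5{12}\Delta^2$. By Lemma 1,

$$
\tfrac5{12}\operatorname{Var}Q+\frac{k_0^2\mathcal J_1}{2\delta}\le s\le\delta,\qquad\text{so}\qquad \xi\le\delta^2+4\sqrt{s\delta}.\tag{12}
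$$

Also $\Delta^2\ge\delta^2-2\delta(\delta-\Delta)\ge\delta^2-2\delta s-\delta^3$. For $\delta\le1/2$ this gives

$$
2\Delta=2\delta-2s-\tfrac56\Delta^2\le2\delta-\tfrac56\delta^2+\delta^3-s.\tag{13}
$$

By (F1), Proposition 1 and (12), there is $K_1=Ke^{K\beta}\ge1$ such that, for $\delta\le1/2$,

$$
\mathcal U\le\mathcal D^2\le4e^{-2}\beta^2\delta^2+\beta K_1\big(\delta^3+\delta^{3/2}\sqrt s+s\delta\big).\tag{14}
$$

Suppose $\delta\le1/(2K_1)$. Then $K_1s\delta\le s/2$ and $K_1\delta^{3/2}\sqrt s\le s/2+K_1^2\delta^3/2$. Adding $\beta$ times (13) to (14) cancels $s$:

$$
\mathcal E\le2\beta\delta+\big(4e^{-2}\beta^2-\tfrac56\beta\big)\delta^2+3\beta K_1^2\delta^3 .
$$

If $\delta>1/(2K_1)$, then $\mathcal E+\frac56\beta\delta^2\le3\beta+\frac56\beta\delta^2\le26\beta K_1^3\delta^3$. Taking $\varepsilon=\mathcal J$ proves (2) in both cases. For the last claim, $4e^{-2}k_0^2<12$, and the negative term in (2) absorbs the remainder when $\mathcal J\le e^{-K(1+\beta)}$.

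**Part (ii).** Here $d$ and $\beta$ are fixed, and implied constants may depend on them. By (10), the functions in $\mathcal B$ and their first three derivatives are uniformly bounded. We use the fact that weak convergence of probability measures is uniform over bounded, equi-Lipschitz families.

*Quadratic approximation.* Consider any laws with $\mathcal J\le\varepsilon\to0$. By (14), $\mathcal D^2=O(\delta^2)$, so $q\rightharpoonup\sigma$. Let $g_q(u)=\kappa^{-1}\int e^{\beta u^\top w}dq(w)-1$, which lies in $\mathcal D(q)\,\mathcal B$. Then

$$
\mathcal U=\int\log(1+g_q)\,dq=\int g_q\,dq-\tfrac12\int g_q^2\,d\sigma+o(\delta^2).
$$

The two integrals on the right equal $\sum\rho_\ell\|\hat q_\ell\|^2$ and $\sum\rho_\ell^2\|\hat q_\ell\|^2$. Thus

$$
\mathcal U=\sum_{\ell\ge1}w_\ell\|\hat q_\ell\|^2+o(\delta^2)=\sup_{f\in\mathcal F}\Big(\int f\,dq\Big)^2+o(\delta^2).\tag{15}
$$

*Lower bound.* Fix $f\in\mathcal F$ and a measurable field $e(x)$ of unit top eigenvectors of $\nabla^2f(x)$. Take $n\sim\sigma$, $Q\equiv\Delta=j^{-1}(\varepsilon)$, and $h=\pm e(n)$ with an independent fair sign. The pair is exchangeable and $\mathcal J=\varepsilon$. The series for $j$ gives $\Delta=\delta-\frac5{12}\delta^2+O(\delta^3)$. By (11),

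$$
\int f\,dq=\frac\Delta2\int\lambda_{\max}(\nabla^2f)\,d\sigma+O(\Delta^2).
$$

Apply (15), let $\varepsilon\to0$, and take the supremum over $f$. This proves the lower bound in (3).

*Upper bound.* Choose laws with $\mathcal J\le\varepsilon$ and $\mathcal E\ge\Omega_{d,\beta}(\varepsilon)-\varepsilon^2$. The lower bound gives $\mathcal E\ge2\beta\delta-O(\delta^2)$. Since $\mathcal U=O(\delta^2)$, (13) forces $s=O(\delta^2)$. Hence $\Delta\sim\delta$, and (12) gives $\xi=O(\delta^{3/2})=o(\Delta)$.

Let $\nu$ be the law of $n$ reweighted by $Q/\Delta$. By Lemma 3, each of its harmonic coefficients of positive degree tends to zero, so $\nu\rightharpoonup\sigma$. The functions $\lambda_{\max}(\nabla^2f)$, $f\in\mathcal F$, are bounded and equi-Lipschitz. By (9) and (11), uniformly in $f\in\mathcal F$,

$$
\int f\,dq\le\frac\Delta2\int\lambda_{\max}(\nabla^2f)\,d\nu+O(\xi)\le\delta\big(\sqrt{\gamma_{d,\beta}}+o(1)\big).
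$$

As $\mathcal F=-\mathcal F$, (15) gives $\mathcal U\le\gamma_{d,\beta}\delta^2+o(\delta^2)$. Together with (13), this proves (3).

**Part (iii).** The trace of $\nabla^2f$ integrates to zero, so

$$
0\le\int\lambda_{\max}(\nabla^2f)\,d\sigma=\int\lambda_{\max}(\nabla_0^2f)\,d\sigma .
$$

The upper bounds in (4) follow from Cauchy–Schwarz, (F8) and Lemma 2(ii).

For the lower bound, take the degree-two harmonic $f=x_1^2-1/d$. It has $\|f\|^2=2(d-1)/(d^2(d+2))$ and $\nabla^2f=2(\Pi e_1)(\Pi e_1)^\top-2x_1^2\Pi$. The top eigenvalue is $2-4x_1^2$, with integral $2(d-2)/d$. Rescaling $f$ to lie in $\mathcal F$ gives the claim.

Finally, let $d\to\infty$. By (F6), $w_2\sim\beta^2/d^2$. For $\ell\ge3$, $\Lambda_\ell^2\rho_\ell\le\ell^4d^2(\beta/d)^\ell$, which tends to zero uniformly in $\ell$. So the lower bound and the first upper bound in (4) both tend to $\beta^2/2$. ∎

### A.6 Proof of Proposition 2 (spectral cutoff)

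Put $B_k=1+\sum_{1\le\ell<k}\|\hat q_\ell\|^2$ and

$$
E(\vartheta)=\iint p_\vartheta\,dq\,dq=\sum_{\ell\ge0}e^{-\vartheta\Lambda_\ell}\|\hat q_\ell\|^2 .
$$

Since $q\ge0$, (F7) shows that $\vartheta^{m/2}E(\vartheta)$ is nondecreasing. Equivalently,

$$
\sum_{\ell\ge0}\Big(\frac m2-\vartheta\Lambda_\ell\Big)e^{-\vartheta\Lambda_\ell}\|\hat q_\ell\|^2\ge0 .
$$

At $\vartheta_0=m/\Lambda_k$, the bracket is at most $m/2$ for $\ell<k$ and at most $-m/2$ for $\ell\ge k$. So the terms of $E(\vartheta_0)$ with $\ell\ge k$ sum to no more than those with $\ell<k$. This gives $E(\vartheta_0)\le2B_k$.

For $i\ge k$, take $\vartheta=m/(2\Lambda_i)\le\vartheta_0$. Using $\Lambda_i/\Lambda_k\le(i/k)^2$,

$$
\sum_{\ell\le i}\|\hat q_\ell\|^2\le e^{m/2}E(\vartheta)\le\Big(\frac{2e\Lambda_i}{\Lambda_k}\Big)^{m/2}E(\vartheta_0)\le2\Big(\frac{3i}k\Big)^mB_k .
$$

Therefore

$$
\sum_{\ell\ge k}\rho_\ell\|\hat q_\ell\|^2=\sum_{i\ge k}(\rho_i-\rho_{i+1})\sum_{k\le\ell\le i}\|\hat q_\ell\|^2\le T_kB_k.\qquad∎
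$$

We also need an estimate of $T_k$. Let $X$ be a nonnegative integer random variable with $\Pr(X\ge\ell)=\rho_\ell$. Then $T_k=2\cdot3^m\,\mathbb E[(X/k)^m;X\ge k]$.

For real $y>0$, put $s=\beta\Phi(y/\beta)$. Lemma 2(i) and the convexity of $\Phi$ give $\Pr(X\ge vy)\le e^{-sv}$ for $v\ge1$. Hence

$$
\mathbb E\big[(X/y)^m;X\ge y\big]\le\int_1^\infty v^mse^{-sv}\,dv=e^{-s}\sum_{i=0}^m\binom mi\frac{i!}{s^i}\le e^{-s}\Big(1+\frac ms\Big)^m.\tag{16}
$$

### A.7 Aligned laws that SG barely detects

If $q$ has $N$ atoms with masses $p_i$, keeping only the diagonal terms gives

$$
\mathcal U(q)\ge\sum_ip_i\log(p_iM)\ge\log(M/N).\tag{17}
$$

**Lemma 4 (Two constructions).**

*(a) For every $\ell\ge1$ and $0<\tau\le1/6$, some aligned law has $\mathcal J\le K\tau^2e^{-\zeta\ell}$ and $\mathcal U\ge4^{-d}\tau^2\rho_\ell$.*

*(b) For every integer $k\ge20m$, some aligned law has $\mathcal J\le Ke^{-k}$ and $\mathcal U\ge m\log\dfrac{\sqrt{m\beta}}{8k}$.*

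*Proof.* (a) Let $w$ be the density of $x_1$ under $\sigma$, and let $\omega$ be the arcsine density on $[-1,1]$. The ratio $w/\omega$ is a constant multiple of $(1-x^2)^{(d-2)/2}$. The constant is at least one, because both densities integrate to one.

Recall that $\int\log|x-z|\,\omega(x)\,dx\ge-\log2$ for all $z\in\mathbb C$. By Jensen's inequality, every monic polynomial $p$ of degree $\ell$ satisfies

$$
\int|p|\,w\ge\exp\int\log\big(|p|\,w/\omega\big)\,\omega\ge2^{2-d-\ell}.
$$

By the Hahn–Banach theorem in $L^1(w)$, there is a function $u$ with $|u|\le1$ that is $w$-orthogonal to all polynomials of degree below $\ell$ and has $\int ux^\ell w\ge2^{2-d-\ell}$.

Regard $u=u(x_1)$ as a zonal function on the sphere. Its harmonic expansion is its expansion in the orthogonal polynomials of $w$, so $u_i=0$ for $i<\ell$. The monic orthogonal polynomial of degree $\ell$ has $L^2(w)$ norm at most $2^{1-\ell}$, by comparison with the monic Chebyshev polynomial. Hence $\|u_\ell\|\ge2^{1-d}$.

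Take $q=(1+\tau u)\sigma$. Lemma 2(iii) gives $\mathcal J\le\tau^2\sup_{i\ge\ell}\lambda_i\le K\tau^2e^{-\zeta\ell}$. By (F3), $\mathcal U\ge\frac14\tau^2\rho_\ell\|u_\ell\|^2\ge4^{-d}\tau^2\rho_\ell$.

(b) For $\ell\ge m$, the polynomials of degree at most $\ell$ on the sphere form a space of dimension at most $2\binom{\ell+m}m\le(11\ell/m)^m$. Tchakaloff's theorem gives a probability measure $q$ that agrees with $\sigma$ on polynomials of degree at most $k$ and has no more atoms than that space has dimensions. So $q$ has at most $(11k/m)^m$ atoms, and $\hat q_\ell=0$ for $1\le\ell\le k$.

For $\ell\ge20m$ we have $N_\ell\le(11\ell/m)^m\le e^{0.27\ell}$. Since $\zeta>1.27$,

$$
\mathcal J\le\sum_{\ell>k}N_\ell\lambda_\ell\le Ke^{-k}.
$$

Next, $1/M=\mathbb Ee^{-2\beta Y}$ with $Y\sim\mathrm{Beta}(m/2,m/2)$. For $m\ge2$ this is at most $\frac{\Gamma(m)}{\Gamma(m/2)}(2\beta)^{-m/2}\le(\frac m{2\beta})^{m/2}$. For $m=1$ it is at most $\frac1\pi\int_0^\infty e^{-2\beta\phi^2/\pi^2}d\phi\le(2\beta)^{-1/2}$. Thus $M\ge(2\beta/m)^{m/2}$ in all cases. The bound on $\mathcal U$ follows from (17) and $11/\sqrt2<8$. ∎

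### A.8 Proof of Theorem 2 and Corollary 1

Let $x_*=\min\{L,\sqrt3\beta\}$. The concave function $\zeta x-\beta\Phi(x/\beta)$ peaks at $x=\beta\sinh\zeta=\sqrt3\beta$, where it equals $\beta(\cosh\zeta-1)=\beta$. Therefore

$$
\psi:=\max_{0\le x\le L}\varepsilon\,e^{\zeta x-\beta\Phi(x/\beta)}
$$

is attained at $x_*$. It equals $\Psi_\beta(\varepsilon)$ when $L\ge\sqrt\beta$, and it lies in $[e^{-1/2},1]$ when $L<\sqrt\beta$.

*Upper bound.* Let $\mathcal J\le\varepsilon$ and $k=\lceil L\rceil$, so that $\ell<k$ implies $\ell<L$. By (F2) and Lemma 2(i),(iii),

$$
\sum_{1\le\ell<k}\|\hat q_\ell\|^2\le K_d\,\varepsilon e^{\zeta L}=K_d,\qquad \sum_{1\le\ell<k}\rho_\ell\|\hat q_\ell\|^2\le K_d\psi .
$$

Proposition 2 then gives

$$
\mathcal D^2\le K_d\Big(\psi+\mathbb E\big[(X/L)^m;X\ge L\big]\Big).
$$

If $L\ge\sqrt\beta$, then $s=\beta\Phi(L/\beta)\ge1/3$. By (16), the expectation is at most $K_de^{-s}\le K_d\psi$. So $\mathcal U\le K_d\Psi_\beta(\varepsilon)$.

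If $L<\sqrt\beta$, apply (16) with $y=\sqrt\beta$ to get $\mathbb EX^m\le K_d\beta^{m/2}$. Then $\mathcal D^2\le K_d(\sqrt\beta/L)^m$, and (F1) gives $\mathcal U\le m\log(\sqrt\beta/L)+K_d$.

*Lower bound.* Apply Lemma 4(a) with $\ell=\lceil x_*\rceil$ and $\tau^2=c\,\varepsilon e^{\zeta x_*}\le c$. For a small absolute $c$, we have $\tau\le1/6$ and $\mathcal J\le\varepsilon$. Since $\ell\le3\beta$, Lemma 2(i) gives

$$
\rho_\ell\ge\exp\big(-\beta\Phi(x_*/\beta)-\operatorname{asinh}3-3d/2\big).
$$

Hence $\mathcal U\ge c_d\psi$, which settles the case $L\ge\sqrt\beta$.

For $L<\sqrt\beta$, this law has $\mathcal U\ge c_d$. Lemma 4(b) with $k=20m+\lceil\log(K/\varepsilon)\rceil\le K_dL$ gives a second law with $\mathcal J\le\varepsilon$ and $\mathcal U\ge m\log(\sqrt\beta/L)-K_d$. The larger of the two values is at least $c_d(1+\log(\sqrt\beta/L))$.

Finally, $\Delta\le j^{-1}(\varepsilon)$, with equality for $n\sim\sigma$ and $Q\equiv j^{-1}(\varepsilon)$. This gives (5). ∎

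*Proof of Corollary 1.* Laws with $\mathcal J>1/10$ have $\mathcal U/\mathcal J^\theta\le10\beta$. For the others, Theorem 2 reduces the problem to maximizing $\Psi_\beta(\varepsilon)\varepsilon^{-\theta}$.

In the middle regime, this ratio is $\exp(\theta\zeta L-\beta\Phi(L/\beta))$. The exponent has maximum $\beta(\cosh(\theta\zeta)-1)$, attained at $L=\beta\sinh(\theta\zeta)\le\sqrt3\beta$. This value of $L$ is admissible for all large $\beta$. For bounded $\beta$, the choice $\varepsilon=1/10$ gives a constant lower bound. The ratio is nonincreasing in $L$ for $L\ge\sqrt3\beta$, and it is $e^{O(\sqrt\beta)}$ for $L<\sqrt\beta$. This proves the first claim.

Since $\mathcal U\le\bar c_{d,\beta}\mathcal J$, the case $\theta=1$ gives $\bar c_{d,\beta}\ge c_de^\beta$. Lemma 2(i),(iii) gives $\rho_\ell/\lambda_\ell\le K_de^\beta$. The last claim is the case $\theta=1/2$, together with $\cosh(\zeta/2)=\sqrt{3/2}$ and $2\beta\Delta\le2\beta k_0\sqrt{\mathcal J}$. ∎

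### A.9 Proof of Theorem 3 (required precision)

Put $W=\log(1/\varepsilon^\star)$ and $W_0=b+\min\{\beta,\sqrt{\beta(d+b)}\}$.

*Sufficiency.* Let $\mathcal J\le e^{-KW_0}$ with $K$ large. Since $W_0\ge b+\sqrt\beta$, we have $2\beta\Delta\le2\beta k_0\sqrt{\mathcal J}\le e^{-b}/2$.

If $d+b\ge\beta$, then $W_0=b+\beta$. By (F1) and (F2), $\mathcal U\le62\sqrt6\,e^{4\beta}\mathcal J\le e^{-b}/2$.

If $d+b<\beta$, take $k=\lceil12\sqrt{\beta(d+b)}\rceil\ge12(d+b)$. Then $\beta\Phi(k/\beta)\ge4(d+b)$, and (16) gives

$$
T_k\le2\cdot6^me^{-4(d+b)}\le e^{-b}/8 .
$$

For $\ell<k$ we have $N_\ell\le2^{\ell+d}\le4^k$, so $\lambda_\ell\ge240^{-k}$ by Lemma 2(iv). Since $k\le13W_0$, (F2) gives

$$
\sum_{1\le\ell<k}\|\hat q_\ell\|^2\le62\cdot240^k\mathcal J\le e^{-b}/4 .
$$

Proposition 2 now gives $\mathcal U\le e^{-b}/2$. In both cases $\mathcal E\le e^{-b}$, so $W\le KW_0$.

*Necessity.* Any law with $\mathcal E>e^{-b}$ shows that $W\ge\log(1/\mathcal J)$. We use four laws.

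First take $(n,h)$ Haar distributed and $Q\equiv e^{-b}$. Then $\mathcal E=2\beta e^{-b}$ and $\mathcal J\le e^{-2b}$, so $W\ge2b\ge2$. In particular, any bound $W\ge cx-K$ implies $W\ge c'x$ for an absolute $c'>0$.

Next, the power series of $\kappa$ gives $\kappa\le e^{\beta^2/(2d)}$. As $M$ increases with $\beta$, we get $\log M\ge\frac12\min\{\beta,d\}$. If $M\ge e$, take the aligned law on $N=\lfloor M/e\rfloor$ independent uniform points with equal masses. Its expected loss is $\sum_{\ell\ge1}N_\ell\lambda_\ell/N\le1/N$, and (17) gives $\mathcal U\ge1$ for every realization. Hence $W\ge\log M-2$, which also holds trivially when $M<e$. So far we have

$$
W\ge c\,(b+\min\{\beta,d\}).
$$

This proves $W\ge cW_0$ when $\beta\le480^2(d+b)$. Assume from now on that $\beta>480^2(d+b)$.

If $b\ge10d$, use Lemma 4(a) with $\tau=1/6$ and $\ell=\lfloor\frac12\sqrt{\beta b}\rfloor\ge d$. By Lemma 2(i), $\rho_\ell\ge e^{-\ell^2/\beta}\ge e^{-b/4}$. Thus $\mathcal U\ge4^{-d}e^{-b/4}/36>e^{-b}$. This gives $W\ge\zeta\ell-K$, and so $W\ge c\sqrt{\beta(d+b)}$.

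If $b<10d$, use Lemma 4(b) with $k=\lfloor\sqrt{m\beta}/24\rfloor\ge20m$. Then $\mathcal U\ge m\log3>e^{-b}$. This gives $W\ge k-K$, and again $W\ge c\sqrt{\beta(d+b)}$.

Together with $W\ge2b$, either case gives $W\ge cW_0$. ∎
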